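# Phase transition and a freezing threshold for the penalized Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order Ising model on $\mathbf Z^2$ is studied with interaction $\beta\ge0$ and a penalty $\gamma/|K|$, $\gamma\ge 0$, on each connected component $K$ of constant colour. Waagepetersen showed that phase transition occurs for sufficiently large $\beta$. Here it is shown to occur for all $\gamma$ and all $\beta\ge\beta_*$, where $\beta_*<0.571$ is the growth rate of the number of components without holes. There are exactly two extremal Gibbs distributions if $\beta\ge0.7$, and also if $\beta>\beta_*$ and $\gamma$ is large. The value $\beta_*$ is the exact threshold for freezing. Above it the Gibbs distributions concentrate on the constant images as $\gamma\to\infty$. Below it the probability that a square has constant colour decays exponentially in its area, uniformly in $\gamma$.

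**Keywords:** Aizenman–Higuchi theorem, contour, Gibbs distribution, Ising model, Markov connected component field, phase transition.

## 1 Introduction

The penalized Ising model belongs to the Markov connected component fields of Møller & Waagepetersen (1998). It was proposed as a prior for binary images in which small regions of constant colour are rare. Waagepetersen (n.d.) adapted the argument of Peierls (1936) to show that, for every penalty $\gamma>0$, the model has more than one extension to $\mathbf Z^2$ when $\beta$ is sufficiently large. He asked how large $\beta$ must be and whether the change of behaviour is sharp. His simulations at $\beta=0.74$, $\gamma=10$ were inconclusive. I know of no later work on these questions.

In section 3 phase transition is proved for every $\gamma\ge0$ and every $\beta\ge\beta_*$, where $\beta_*<0.571$ is a combinatorial constant. It even persists slightly below $\beta_*$, by an amount depending on $\gamma$. The reason is that contours repel each other, an effect used by Taggi (2018) for the loop $O(n)$ model.

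In section 4 all extensions, stationary or not, are determined when $\beta\ge0.7$, and when $\beta>\beta_*$ and $\gamma$ is large. They are the mixtures of two phases with exponentially decaying correlations. This covers the parameters of the simulations just mentioned. Such a description is due to Aizenman (1980) and Higuchi (1981) for the first order Ising model, to Coquille, Duminil-Copin, Ioffe & Velenik (2014) for Potts models, and to Dobrushin & Shlosman (1985) for a class of finite range models at very low temperature. The penalty has unbounded range and arbitrary strength, so these results do not apply. The proof given here uses no correlation inequalities.

Section 5 shows that $\beta_*$ is the exact point at which a strong penalty begins to force the image towards a constant colour. The starting point is the tiling construction of Duminil-Copin, Kozma & Yadin (2014) for supercritical self-avoiding walks. Uniqueness of the extension below $\beta_*$ is not claimed, see section 6. Two geometric lemmas are proved in the appendix.

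## 2 Definitions

An image is an element $x$ of $\{0,1\}^{\mathbf Z^2}$. Distances are measured in the maximum norm, and $i\sim j$ means $\|i-j\|=1$, so each pixel has eight neighbours. Connectedness of sets of pixels refers to $\sim$. Let $R_n=[-n,n]^2\cap\mathbf Z^2$, and for $A\subseteq \mathbf Z^2$ put
$$\bar A=A+R_1,\qquad a(A)=|A|,\qquad u(A)=\#\{(i,j)\in A\times A^c\mid i\sim j\}.$$
The components of $x$ are its maximal connected sets of constant colour. They form the set $\mathcal K(x)$, and $K_i$ is the one containing $i$.

For $\beta,\gamma\ge0$ and finite $\Lambda$ define the energy
$$H_\Lambda(x)=\beta\sum_{\substack{\{i,j\}:\ i\sim j,\\ \{i,j\}\cap\Lambda\ne\emptyset}}1(x_i\ne x_j)+\sum_{\substack{K\in\mathcal K(x):\\ K\cap\bar\Lambda\neq\emptyset}}\frac{\gamma}{a(K)},\tag{1}$$
where $\gamma/\infty=0$. Thus $\beta$ is normalized as in equations (1) and (2) of Waagepetersen (n.d.). For two images which agree outside $\Lambda$, the energy difference is unchanged if $\Lambda$ is enlarged.

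A Gibbs distribution is the law of a field $X$ whose conditional probabilities in each finite $\Lambda$, given $X_{\Lambda^c}$, are proportional to $\exp(-H_\Lambda)$. The set of Gibbs distributions is denoted $\mathcal G(\beta,\gamma)$, and phase transition means that it has more than one element. Write $P^l_n$ for the conditional distribution given colour $l$ outside $R_n$. The function $1/a(K_i)$ is continuous in $x$, and hence so is $H_\Lambda$. It follows that $\mathcal G(\beta,\gamma)$ is compact and convex and contains the limit points of $P_n^l$.

A *droplet* is a finite nonempty set $D$ such that $D$ and $D^c$ are both connected, that is, a component without holes. Let $\mathcal D$ contain one droplet from each translation class, and put
$$N_n=\#\{D\in\mathcal D\mid u(D)=n\},\qquad \beta_*=\limsup_{n\to\infty}\frac1n\log N_n .\tag{2}$$
If the smallest rectangle containing $D$ has $d_1\times d_2$ pixels, let $\ell(D)=d_1+d_2+1$. Then $a(D)\le\ell(D)^2/4$, and $u(D)\ge3\ell(D)-1$ by Lemma 5 in the appendix.

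Regard pixels as closed unit squares. Let $\Gamma(x)$ be the union of the unit edges separating pixels of different colours, and put $\Gamma(D)=\Gamma(1_D)$. The connected components of $\Gamma(x)$ are the *contours* of $x$. All vertices have even degree, so a finite contour is $\Gamma(D)$ for a unique finite $D$. By Lemma 5 this $D$ is a droplet, and it is called a droplet of $x$. The same lemma shows that the union $O(x)$ of the droplets of $x$ equals the union of its finite components.

Call $x$ *tame* if each pixel lies in finitely many droplets of $x$. This property is not affected by changing finitely many pixels. The maximal droplets of a tame image are the connected components of $O(x)$, and are called *islands*. The pixels adjacent to an island belong to an infinite component, which carries no penalty. Therefore *erasing* an island, by flipping the colours in each of its droplets in turn, lowers the energy by an amount which depends only on the contours in that island.

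For finite $V$, let $\Omega(V)$ be the set of images with finitely many zeros and $O(x)\subseteq V$. Write $H=H_V$ on this set and define
$$\Xi(V)=\sum_{x\in\Omega(V)}e^{-H(x)},\qquad Q_V(x)=e^{-H(x)}/\Xi(V).$$
In particular $Q_{R_n}=P_n^1$. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3 Phase transition

Let $\beta_c$ be the critical value of the second order Ising model, which is the case $\gamma=0$, and put $\epsilon(\gamma)=\frac1{12}\log(1+e^{-5-9\gamma})$.

**Theorem 1** *Let $\beta,\gamma\ge0$ and $\beta>\beta_*-\epsilon(\gamma)$. Then every limit point of $P^0_n$ is singular with respect to every limit point of $P^1_n$, so phase transition occurs. Moreover $\beta_c<\beta_*<0.571$.*

### 3.1 The number of droplets

With $t=0.565$ we show that
$$\sum_{D\in\mathcal D}t^{u(D)}\le t^3,\tag{3}$$
which gives $\beta_*\le-\log t<0.571$. The method is a weighted exploration, in the spirit of the polyomino bounds of Klarner & Rivest (1973).

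Give a vertex of $\Gamma(D)$ the cost $3$ if the contour passes straight through it, and the cost $2$ if it is a corner or has degree four. The cost is half the degree plus the number of unlike diagonal pairs meeting at the vertex. Hence the costs add up to $u(D)$.

Start at the lexicographically first vertex, whose edges point right and up. Repeatedly choose, by a fixed rule, an untreated endpoint of an edge already found, and reveal all its edges. If a vertex has $k$ edges already found and $k'$ new ones, assign it the factor $t^{\,\mathrm{cost}+(k'-k)/2}$. Each edge is new at one endpoint and already found at the other. Since $\Gamma(D)$ is connected, the product of the factors is $t^{u(D)}$.

The first factor is $t^3$. At a later step with $k=1,2,3,4$, the sum of the factors over the possible outcomes is at most
$$2t^2+2t^3,\qquad t+t^2,\qquad t,\qquad 1,$$
respectively. None of these exceeds $1$. Different elements of $\mathcal D$ give different leaves of the resulting decision tree, and (3) follows.

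### 3.2 The Peierls estimate

The bounds $e^{-\beta u(K)}$ are not summable over components with holes, so the holes will be flipped together with the component. By Lemma 5(b), flipping a droplet $D$ of $x$ removes its contour, leaves the other contours in place, and lowers the energy by at least $\beta u(D)+\gamma/a(D)$. Flipping given sets is injective. Hence, for distinct droplets $D_1,\dots,D_k$,
$$P(D_1,\dots,D_k\text{ are droplets of }X)\le\prod_{m=1}^kw(D_m),\qquad w(D)=e^{-\beta u(D)-\gamma/a(D)},\tag{4}$$
whenever $P$ is a Gibbs distribution, one of the $P^l_n$ or one of the $Q_V$.

For $\beta\le\beta_*$ an extra factor is needed. After the flip of $D\subseteq R_n$, the $2\times2$ block around each vertex of $\Gamma(D)$ has constant colour. There are at least $u(D)/3$ vertices, so at least $u(D)/12$ of these blocks are pairwise disjoint. Each contains a pixel $i\in R_n$. As $0\le H_{\{i\}}\le8\beta+9\gamma\le5+9\gamma$, the conditional probability of either colour at $i$, given all other pixels, is at most $(1+e^{-5-9\gamma})^{-1}$. Thus
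$$P_n^l(D\text{ is a droplet of }X)\le e^{-(\beta+\epsilon(\gamma))u(D)}.\tag{5}$$

*Proof of Theorem 1:* At most $k^2N_k$ droplets with $u(D)=k$ contain the origin. By (4) if $\beta>\beta_*$, and by (5) otherwise, the $P^l_n$-probability that the origin lies in a droplet of $X$ with $u(D)>m$ is at most some $\delta_m$, where $\delta_m$ does not depend on $n$ and tends to $0$. The function
$$Y_m(x)=x_0+\#\{\text{droplets }D\text{ of }x\mid 0\in D,\ u(D)\le m\}\pmod 2$$
depends on finitely many pixels. Under $P^l_n$, flipping all droplets gives the constant image $l$, so $P^l_n(Y_m\neq l)\le\delta_m$. This bound passes to limit points and proves the singularity. Finally take $\gamma=0$. Uniqueness at $\beta=0$ gives $\beta_*-\epsilon(0)\ge0$, and then $\beta_c\le\beta_*-\epsilon(0)$. $\square$

## 4 The Gibbs distributions above the threshold

**Theorem 2** *For each $\beta>\beta_*$ there is a finite $\gamma_0(\beta)$, with $\gamma_0(\beta)=0$ for $\beta\ge0.7$, such that the following holds for all $\gamma\ge\gamma_0(\beta)$.*

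*(a) For $l=0,1$, $P^l_n$ converges to a stationary distribution $P^l$ with exponentially decaying correlations, and $P^l(X_0\ne l)<1/4$.*

*(b) $\mathcal G(\beta,\gamma)=\{\alpha P^0+(1-\alpha)P^1\mid0\le\alpha\le1\}$.*

*(c) There are $c$ and $C$, depending only on $\beta$, such that for all sufficiently large $\gamma$,*
$$\exp(-C\gamma^{1/3})\le P^l(X_0\ne l)\le\exp(-c\gamma^{1/3}).$$

Put $g(D)=(\ell(D)^2+36)/12$, so that $g\ge\ell$. The proof uses only that $\beta>\beta_*$ and
$$\kappa=\sum_{D\in\mathcal D}w(D)g(D)^2<1.\tag{6}$$
For $\beta>\beta_*$, dominated convergence gives $\kappa\to0$ as $\gamma\to\infty$. For $\beta\ge0.7$ we have $e^{-\beta}\le te^{-0.129}$, so (3) gives, for every $\gamma\ge0$,
$$\kappa\le t^3\max_{\ell\ge3}e^{-0.129(3\ell-1)}\Big(\frac{\ell^2+36}{12}\Big)^2=t^3e^{-1.032}\Big(\frac{15}4\Big)^2<0.91 .$$
The maximum is at $\ell=3$ because $4\ell/(\ell^2+36)\le1/3<0.387$. From now on $\beta>\beta_*$ and (6) are assumed. Except in the proof of (c), constants in this section may depend on both $\beta$ and $\gamma$.

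### 4.1 The two phases

The first lemma uses the exchange argument of van den Berg (1993).

**Lemma 1** *There are $C,c_0>0$ with the following property. Let $V,V',\Delta,\Delta'$ be finite, let the event $A$ be determined by $x_\Delta$ and $O(x)\cap\Delta$, and let $A'$ be determined by $x_{\Delta'}$. Then*
$$|Q_V(A)-Q_{V'}(A)|\le Ca(\Delta)e^{-c_0\operatorname{dist}(\Delta,V\triangle V')},$$
$$|Q_V(A\cap A')-Q_V(A)Q_V(A')|\le Ca(\Delta)e^{-c_0\operatorname{dist}(\Delta,\Delta')}.$$

*Proof:* Let $X$ and $X'$ be independent with laws $Q_V$ and $Q_{V'}$. Let $W$ be the union of the connected components of $\Delta\cup O(X)\cup O(X')$ which meet $\Delta$. Exchanging $X$ and $X'$ on $W$ exchanges whole islands, so it preserves $W$ and $H(X)+H(X')$. On the event $W\cap(V\triangle V')=\emptyset$ it is therefore a measure preserving involution. Consequently the first difference is at most the probability that $W$ meets $V\triangle V'$. Taking $V'=V$, the second is at most the probability that $W$ meets $\Delta'$.

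Suppose $W$ contains a pixel at distance at least $d\ge1$ from $\Delta$. Take a shortest chain of islands $D_1,\dots,D_k$ such that $D_1$ meets $\bar\Delta$, each $D_{m+1}$ meets $\bar D_m$, and $D_k$ contains that pixel. The islands belong alternately to $X$ and $X'$, no island of either image is repeated, and $\sum_m\ell(D_m)\ge d$.

Comparing bounding rectangles, the number of translates of a droplet $D'$ which meet $\bar D$ is at most
$$(d_1+d_1'+1)(d_2+d_2'+1)\le\tfrac14\big(\ell(D)+\ell(D')\big)^2\le g(D)g(D'),$$
where the last step is the Cauchy–Schwarz inequality. In particular at most $4a(\Delta)g(D')$ translates meet $\bar\Delta$. Since $\beta>\beta_*$, there is $c_0>0$ with $\kappa'=\sum_{\mathcal D}wg^2e^{c_0\ell}<1$. By (4) and independence, the probability that a chain exists is at most $8a(\Delta)e^{-c_0d}\sum_{k\ge1}(\kappa')^k$. $\square$

*Proof of Theorem 2(a) and (c):* By Lemma 1, $Q_V$ converges as $V$ exhausts $\mathbf Z^2$ in any manner. The limit $P^1$ is thus stationary and has exponentially decaying correlations, and $P^0$ is obtained by exchanging the colours. By (4),
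$$Q_V\big(i\in O(X)\big)\le\sum_{D\in\mathcal D}a(D)w(D)\le\kappa/4,\tag{7}$$
which completes (a).

Fix $0<\delta<\beta-\beta_*$. Since $a(D)\le u(D)^2$, we have $\delta u(D)+\gamma/a(D)\ge c\gamma^{1/3}$. So the sum in (7) is at most $Ce^{-c\gamma^{1/3}}$, which gives the upper bound in (c). For the lower bound let $s=\lceil\gamma^{1/3}\rceil$. For large $\gamma$ the event $O(X)\cap R_{s+1}=\emptyset$ has $P^1_n$-probability at least $1/2$. On this event, flipping $R_s$ gives the origin colour $0$ and raises the energy by $\beta u(R_s)+\gamma/a(R_s)\le C\gamma^{1/3}$. Now let $n\to\infty$. $\square$

### 4.2 Infinite contours and skeletons

Let $P\in\mathcal G(\beta,\gamma)$, with expectation $E$. By (4) and the Borel–Cantelli lemma, $X$ is almost surely tame. Let $T(x)$ be the set of pixels touching $\Gamma(x)$, and $T_\infty(x)$ the set of pixels touching an infinite contour.

**Lemma 2** *$E\,a(T_\infty(X)\cap R_{n-1})\le Cn$ for all $n\ge1$.*

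*Proof:* Let $\tilde X$ equal $X$ on $R_n$ and $1$ elsewhere. Changing an image outside $R_n$ changes $H_{R_n}$ by at most $Cn$, since only pairs and components meeting $R_{n+1}\setminus R_{n-1}$ are affected. The law of $\tilde X$ is therefore at most $e^{Cn}P^1_n$.

Let $\mathcal B$ be the set of droplets whose contour meets the boundary of the square covered by $R_n$. Let $Y(x)$ be the sum of $u(D)$ over the droplets of $x$ in $\mathcal B$. Each pixel of $T_\infty(X)\cap R_{n-1}$ touches a contour of $\tilde X$ which reaches this boundary. As $\Gamma(D)$ has at most $u(D)/2$ vertices, there are at most $2Y(\tilde X)$ such pixels. For $0<\delta<\beta-\beta_*$, expanding a product and using (4) gives
$$\int e^{\delta Y}dP_n^1\le\prod_{D\in\mathcal B}\big(1+w(D)e^{\delta u(D)}\big)\le\exp\Big(Cn\sum_{D\in\mathcal D}u(D)e^{-(\beta-\delta)u(D)}\Big).$$
Hence $Ee^{\delta Y(\tilde X)}\le e^{Cn}$, and Jensen's inequality finishes the proof. $\square$

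Let $\Delta\subseteq\Lambda=R_n$. The *skeleton* $\sigma(x)$ of a tame image is obtained by erasing all islands contained in $\Lambda\setminus\Delta$. It agrees with $x$ on $\Delta\cup\Lambda^c$. The possible skeletons are the tame images with no island contained in $\Lambda\setminus\Delta$. For such an image $y$ put
$$S(y)=\Lambda\cap\big(\Delta\cup T(y)\cup O(y)\big).$$

An erased island is disjoint from the remaining islands and touches no remaining contour, so it lies in $\Lambda\setminus S(y)$. Conversely, let $\omega\in\Omega(\Lambda\setminus S(y))$ and flip $y$ at the zeros of $\omega$. The resulting image has the contours and islands of $y$ together with those of $\omega$. Its skeleton is $y$ and its energy is $H_\Lambda(y)+H(\omega)$. Hence
$$P\big(\sigma(X)=y\mid X_{\Lambda^c}=y_{\Lambda^c}\big)=Z^{-1}e^{-H_\Lambda(y)}\,\Xi\big(\Lambda\setminus S(y)\big),\tag{8}$$
where $Z$ depends only on $\Lambda$ and $y_{\Lambda^c}$. Given the skeleton, $\omega$ has the law $Q_{\Lambda\setminus S(y)}$.

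### 4.3 Stationarity

By Lemma 2, infinite contours typically cross the boundary of a large square at a bounded number of places. The skeleton inside the square can then be shifted and repaired at bounded cost. The principle that a bounded cost forces two extremal Gibbs distributions to coincide goes back to Bricmont, Lebowitz & Pfister (1979).

**Lemma 3** *Every extremal $P\in\mathcal G(\beta,\gamma)$ is stationary.*

*Proof:* Let $e$ be a coordinate unit vector and $(\tau x)_i=x_{i-e}$. We show that there is a $C_1$, and for each $M>0$ an $L$, such that
$$P(A)\le3C_1/M+L\,P(\tau A)\tag{9}$$
for every event $A$ determined by the colours in a finite set $\Delta$. Below, $L$ denotes various constants depending only on $M$, $\beta$ and $\gamma$.

*Choice of the square.* For a set $F$ let $m_r(F)=\sum_{i\in F}\exp(-c_0|\,\|i\|-r|)$. Lemma 2 implies $\sum_{r=N}^{2N}E\,m_r(T_\infty(X))\le C_1N$ for all $N\ge1$. So $E\,m_r(T_\infty(X))\le C_1$ for arbitrarily large $r$. Call a skeleton $y$ good if

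i) $m_r(S(y))\le M$;

ii) $\Delta$ and the islands of $y$ meeting it lie in $R_{r/2}$, and all other islands of $y$ avoid $R_{2r}$.

As $n\to\infty$, the set $S(\sigma(X))$ converges pixelwise to the union of $T_\infty(X)$ and a finite set, consisting of $\Delta$ and the sets $\bar D$ for the islands $D$ meeting $\Delta$. Use Markov's inequality and dominated convergence, choosing first a large $r$ as above and then a large $n\ge3r$. This gives
$$P(\sigma(X)\text{ is not good})\le3C_1/M.$$
We may take $r$ as large as we like compared with the constants $L$.

*The shifted skeleton.* Let $y$ be good. For $i\in R_r$ put $i^*=i+e$ and $z_i=y_{i-e}$. For $i\notin R_r$ put $i^*=i$ and $z_i=y_i$. Let
$$J=\{j\mid\|j\|=r,\ y\text{ is not constant on }j+R_3\}.$$
If $\|i\|=r$ and $i\notin J$, then $z$ equals $y_i$ throughout $i+R_2$. It follows that $z_{i^*}=y_i$ for every $i\notin J$.

By i), $a(J)\le L$. Start with the squares $j+R_4$, $j\in J$. As long as two of the rectangles satisfy $\bar B\cap\bar B'\ne\emptyset$, replace such a pair, chosen by a fixed rule, by its bounding rectangle. This ends with rectangles $B$ of total area at most $L$ for which the sets $\bar B$ are disjoint. Let $y'$ be obtained from $z$ by welding all of them as in Lemma 6.

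*No finite component is created.* Let $p$ be a pixel and $l$ a colour. If $p$ lies in a rectangle, let $k(p,l)$ be the component of $y'$ of colour $l$ which meets that rectangle. If $p$ lies in no rectangle and $z_p=l$, let $k(p,l)$ be the component of $y'$ containing $p$. By Lemma 6, $k(p,l)=k(q,l)$ when $p\sim q$ and both are defined. Note that $k(i^*,y_i)$ is defined for every $i$.

Suppose $i\sim j$ and $y_i=y_j=l$. If both or neither lie in $R_r$, then $i^*\sim j^*$. If only $i$ does, then $i^*\sim i\sim j^*$ and $k(i,l)$ is defined. In either case $k(i^*,l)=k(j^*,l)$. Hence $k(i^*,y_i)$ is infinite whenever $i$ lies in an infinite component of $y$.

Every component of $y'$ has the form $k(i^*,y_i)$. For those meeting a rectangle this holds because $y$ takes both colours on $j+R_3$ when $j\in J$. For a pixel $p$ outside the rectangles, either $p=i^*$ for some $i\notin J$, or else $\|p\|=r$, $p\notin J$ and $k(p,z_p)=k(p^*,y_p)$.

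Together with ii), this shows that the finite components of $y'$ are those of $y$, with the ones in $R_{r/2}$ shifted by $e$. Thus $y'$ has the same penalty as $y$ and is a skeleton relative to $\Delta+e$. Let $S'$ be the corresponding set $S(y')$, and write $S=S(y)$. Also $y'=y$ outside $\Lambda$, and $y\in A$ implies $y'\in\tau A$.

*Comparison of the weights.* Outside a band $|\,\|i\|-r|\le L$, the pair $(y',S')$ is the shift of $(y,S)$ on the inner side and equals $(y,S)$ on the outer side. Within any such band $S$ has a bounded number of pixels, by i). So has $S'$, since each of its pixels there lies in some $\bar B$ or within distance one of $T(y)$. The pixels of an unlike pair touch a contour, and therefore
$$|H_\Lambda(y')-H_\Lambda(y)|\le L.\tag{10}$$

For $i\in V$ put
$$\phi(i,V)=\log\frac{\Xi(V)}{\Xi(V\setminus\{i\})}=-\log Q_V\big(i\notin O(X)\big).$$
This function is invariant under simultaneous shifts of $i$ and $V$. By (7) and Lemma 1, $0\le\phi\le\log(4/3)$ and $|\phi(i,V)-\phi(i,V')|\le Ce^{-c_0\operatorname{dist}(i,V\triangle V')}$. With $<$ the lexicographic order,
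$$\log\Xi(\Lambda)-\log\Xi(\Lambda\setminus S)=\sum_{i\in S}\phi\big(i,\Lambda\setminus\{j\in S\mid j<i\}\big),$$
and similarly for $S'$. Pair each $i\in S$ outside the band with $i^*\in S'$. Seen from $i$ and $i^*$, the two volumes agree up to distance $|\,\|i\|-r|-L$, so the paired terms differ by at most $L\exp(-c_0|\,\|i\|-r|)$. At most $L$ terms are unpaired. By i),
$$|\log\Xi(\Lambda\setminus S')-\log\Xi(\Lambda\setminus S)|\le L.\tag{11}$$

*Conclusion.* By Lemma 6, $J$ is contained in $\{j\in T(y')\mid\|j\|=r\}$, a set of at most $L$ pixels. The set $J$ determines the rectangles, and $y_i=y'_{i^*}$ unless $i^*$ lies in one of them. So each $y'$ arises from at most $L$ good skeletons. Summing (8) over the good $y\in A$, using (10) and (11), and averaging over $X_{\Lambda^c}$ yields (9).

By approximation, (9) extends to all measurable $A$. Letting $M\to\infty$ shows that $P$ is absolutely continuous with respect to its shift, which is also an extremal Gibbs distribution. Distinct extremal Gibbs distributions for the same specification are mutually singular (Georgii, 1988, Theorem 7.7), so the two are equal. $\square$

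*Proof of Theorem 2(b):* Let $P$ be extremal. By Lemmas 2 and 3 there are almost surely no infinite contours. Take $\Delta=\emptyset$ and let $n\to\infty$. Then $\sigma(X)$ converges to a constant image, of colour $l(X)$ say, and $S(\sigma(X))$ eventually avoids any given finite set. By the statement following (8) and Lemma 1, $P(A\mid\sigma(X))\to P^{l(X)}(A)$ almost surely for each event $A$ depending on finitely many pixels. Taking expectations shows that $P$ is a mixture of $P^0$ and $P^1$. The Krein–Milman theorem extends this to all of $\mathcal G(\beta,\gamma)$. $\square$

## 5 Behaviour below the threshold

For $\beta>\beta_*$ and large $\gamma$, Theorem 2 shows that the field freezes: $P(X_i\ne X_j)\le2\exp(-c\gamma^{1/3})$ for all pixels $i,j$ and all Gibbs distributions $P$. Below $\beta_*$ no penalty has this effect. In this section constants do not depend on $\gamma$ or $P$.

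**Theorem 3** *Let $0\le\beta<\beta_*$. There are $c,C>0$ such that for all $\gamma\ge0$, all $P\in\mathcal G(\beta,\gamma)$ and all integers $r\ge1$,*
$$P(X\text{ is constant on }R_r)\le Ce^{-cr^2}.\tag{12}$$
*Under any weak limit of such distributions as $\gamma\to\infty$, almost surely both colours occur and all components are infinite.*

The following lemma adapts the construction of Duminil-Copin, Kozma & Yadin (2014) to droplets.

**Lemma 4** *Let $0\le\beta<\beta_*$. There are $b>0$ and $r_0\ge2$ such that for each $r\ge r_0$ there is a family $\mathcal F_r$ of droplets $D\subseteq R_{r/2}$ with $a(D)\ge br^2$ and*
$$\sum_{D\in\mathcal F_r}e^{-\beta u(D)}\ge e^{3br^2}.$$

*Proof:* For each $D\in\mathcal D$ with $u(D)=n$, mark one pixel of $D$ on each side of its bounding rectangle. The dimensions of the rectangle and the positions of the marks divide these droplets into at most $n^6$ classes. Since $\beta<\beta_*$, we can fix $n$ and a class $\mathcal C$ with $|\mathcal C|e^{-\beta(n+8)}\ge2$.

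Place in $R_{r/2}$ a rectangular array of $m\ge cr^2$ copies of the rectangle, separated by corridors one pixel wide. Put an arbitrary member of $\mathcal C$ in each copy, reflected left to right in every second column and top to bottom in every second row. The marks then face each other across the corridors. Add the pixel between two facing marks for all horizontal neighbours, and for the vertical neighbours in the first column. The resulting set $D$ is connected.

Its complement is also connected. Each horizontal corridor is cut once, so both parts reach the outside of the array. Each vertical corridor is cut once per row, so each part reaches a horizontal corridor or the outside. A pixel of $D^c$ inside a copy is joined within $D^c$ to a pixel on a side of that copy. The latter has three neighbours just beyond this side, and at most one of them was added.

Finally $a(D)\ge m$ and $u(D)\le(n+8)m$, and different choices give different sets $D$. So the sum is at least $2^m$. $\square$

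We use a standard counting inequality. Suppose that each $x$ in an event $A$ and each $D$ in a finite set are mapped to an image which differs from $x$ only within a fixed finite region. Suppose also that the energy increases by at most $h(D)$ and that each image arises from at most $m$ pairs $(x,D)$. Conditioning on the outside of the region and summing gives
$$P(A)\sum_De^{-h(D)}\le m.\tag{13}$$
We also need the elementary bound
$$\frac\gamma{v-k}-\frac\gamma v\le\frac{2\gamma k}{v^2},\qquad0\le k\le v/2.\tag{14}$$

*Proof of Theorem 3:* Let $A_r$ be the event in (12). Translates of Gibbs distributions are Gibbs distributions, so the estimates below hold around any pixel.

*Large squares.* For $x\in A_r$ flip a droplet $D\in\mathcal F_r$. This splits $K_0$ into the components $D$ and $K_0\setminus D$, of areas at least $br^2$ and $r^2$. The map is injective, so (13) gives $P(A_r)\le\exp(-3br^2+C\gamma/r^2)$. Hence there is an $L_0$ such that
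$$P(A_r)\le e^{-br^2}\quad\text{for }r\ge\max(r_0,s),\qquad\text{where } s=\lceil L_0\gamma^{1/4}\rceil.\tag{15}$$
This proves (12) for $\gamma$ in any bounded interval, so let $\gamma$ be large. For $r<s$ a new component is too expensive, and $D$ must be attached to an existing one. This requires the existing components to be large.

*Small components.* We claim that for each $\lambda>0$ there is a $c>0$ such that
$$P\big(a(K_0)\le\lambda\sqrt\gamma\big)\le e^{-c\sqrt\gamma}\quad\text{for all large }\gamma.\tag{16}$$
Flipping a finite component $K$ alone lowers the energy by at least $\gamma/a(K)$, so
$$P\big(K\in\mathcal K(X)\big)\le e^{-\gamma/a(K)}.\tag{17}$$
At most $64^v$ connected sets of area $v$ contain the origin, as is seen by walking around a spanning tree. Summing (17) gives $P(a(K_0)\le\sqrt\gamma/3)\le e^{-\sqrt\gamma}$ for large $\gamma$.

Now let $A$ be the event that $a(K_0)\le\lambda\sqrt\gamma$, that all components meeting $R_\gamma$ have area above $\sqrt\gamma/3$, and that no translate of $R_s$ within $R_\gamma$ has constant colour. By the last bound and (15), the second and third conditions fail with probability at most $C\gamma^2e^{-c\sqrt\gamma}$. It remains to bound $P(A)$.

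On $A$, let $p$ be a highest pixel of $K_0$. Then $p'=p+(0,1)$ has the other colour. The square $p+(0,s+1)+R_s$ contains a pixel $q$ with the colour of $K_0$, and $q\notin K_0$. Join $p$ and $q$ as described after Lemma 6, recolouring a set $U$ of at most $Cs$ pixels. The components meeting $\bar U$ include the three distinct components $K_0$, $K_q$ and $K_{p'}$. They are replaced by two components, containing $K_q\setminus U$ and $K_{p'}\setminus U$. By (14), the energy falls by at least $\sqrt\gamma/\lambda-Cs$. The original image is determined by the new one together with $p$, $q$ and the old colours in $U$. So (13) gives
$$P(A)\le C\gamma^4\exp(Cs-\sqrt\gamma/\lambda),$$
and (16) follows.

*Small squares.* Let $r_0\le r<s$. Let $A_r'$ be the event that $A_r\setminus A_{r+1}$ occurs and all components meeting $R_s$ have area above $\lambda\sqrt\gamma$. For $x\in A'_r$ choose $q\in R_{r+1}$ with $x_q\ne x_0$. Given $D\in\mathcal F_r$, flip $D$ and then join a pixel $p\in D$ to $q$, using a set $U$ of at most $Cr$ pixels.

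Both $D$ and $K_0\setminus D$ meet $U$. The net effect is that $K_0$, $K_q$ and possibly some other components of $x$ are replaced by two components, containing $K_0\setminus(D\cup U)$ and $K_q\setminus U$. Here $a(D\cup U)\le C_2r^2$ for an absolute constant $C_2$, and $r^2\le L_0^2\sqrt\gamma$. Fix $\lambda$ so large that $\lambda\ge2C_2L_0^2$ and $4C_2/\lambda^2\le b$. By (14) the penalty then increases by at most $br^2$, and the energy by at most $\beta u(D)+br^2+Cr$.

Given the new image, the pixels $p,q$ and the colours in $U$ before the joining, one recovers the image with $D$ flipped, and from it both $x$ and $D$. Thus (13) applies with $m\le e^{Cr}$ and yields
$$P(A_r')\le e^{Cr-2br^2}\le Ce^{-br^2}.$$
With (15) and (16) we obtain
$$P(A_r)\le\sum_{k=r}^{s-1}P(A_k')+P(A_s)+a(R_s)e^{-c\sqrt\gamma}\le Ce^{-cr^2},$$
where $r^2\le L_0^2\sqrt\gamma$ was used again. Enlarging $C$ covers $r<r_0$, and (12) is proved.

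The events in (12) and (17) depend on finitely many pixels, so these bounds pass to weak limits as $\gamma\to\infty$. The first excludes the constant images and the second excludes finite components. $\square$

## 6 Discussion

However strong the penalty, it cannot postpone phase transition beyond $\beta_*<0.571$. At $\beta=0.74$, $\gamma=10$ the model on $\mathbf Z^2$ has exactly two pure phases, each dominated by one colour. Of the two simulations reported for these values by Waagepetersen (n.d.), this supports the one which alternated between nearly constant images.

Theorems 2 and 3 give a sharp transition in the limit of a strong penalty. For $\beta>\beta_*$ the limits are mixtures of the two constant images. For $\beta<\beta_*$ they contain infinite components of both colours, and large squares of constant colour are rare. Since $\beta_*>\beta_c$, this transition does not take place at the critical point of the Ising model.

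Theorem 3 does not assert uniqueness, and by Theorem 1 uniqueness fails just below $\beta_*$ for each fixed $\gamma$. It remains open whether the Gibbs distribution is unique for fixed $\beta<\beta_*$ and large $\gamma$, and whether Theorem 2 holds for all $\gamma$ when $\beta_*<\beta<0.7$. The model fitted to data by Møller & Waagepetersen (1998) measures boundaries with first order neighbours, and the numerical bounds above do not apply to it.

## A Appendix

This appendix contains the geometric facts used above.

**Lemma 5** *(a) A finite nonempty set $D$ is a droplet if and only if $\Gamma(D)$ is connected.*

*(b) Let $D$ be a droplet of $x$. The pixels of $D$ touching $\Gamma(D)$ lie in one component $K\subseteq D$, and those of $D^c$ touching $\Gamma(D)$ lie in one component $K'$ of the other colour. Flipping $D$ removes this contour only, reduces the number of unlike pairs by $u(D)$, merges $K$ and $K'$, and preserves all other components as sets.*

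*(c) Two droplets of $x$ are either nested, or disjoint and nonadjacent. The union of the droplets of $x$ is the union of its finite components.*

*(d) Every droplet satisfies $u(D)\ge3\ell(D)-1$.*

*Proof:* (a) Let $F$ and $F'$ be the closed subsets of the plane covered by the pixels of $D$ and $D^c$. They are connected exactly when $D$ and $D^c$ are, and $F\cap F'=\Gamma(D)$. If two closed connected sets cover the plane, their intersection is connected; this is the unicoherence of the plane (Kuratowski, 1968). Conversely, two closed sets with connected union and connected intersection are connected.

(b) Flipping $D$ replaces the edge set of $\Gamma(x)$ by its symmetric difference with that of $\Gamma(D)$, so it removes just this contour. Afterwards the $2\times2$ blocks around the vertices of $\Gamma(D)$ have constant colour. They overlap along the contour, so they all have the same colour. Each edge of $\Gamma(D)$ borders one pixel of $D$ and one of $D^c$, and distinct pixels sharing a vertex are neighbours. Hence the touching pixels on either side form a connected set. Every pair $i\sim j$ with $i\in D$ and $j\notin D$ consists of touching pixels, and the assertions follow.

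(c) Let $F,F'$ and $G,G'$ be the closed sets belonging to two distinct droplets of $x$. The two contours are connected and disjoint. So one of $F,F'$ misses the boundary of $G$, and one of $G,G'$ misses the boundary of $F$. The intersection of these two sets has empty boundary and is therefore empty. Since $F'\cap G'\ne\emptyset$, one of $F\cap G$, $F\cap G'$ and $F'\cap G$ is empty. This is the first assertion.

By (b), a droplet of $x$ is a union of components. Conversely, let $p$ be a highest pixel of a finite component. Its upper edge lies on a contour. Along any contour the bordering pixels of a given colour form a connected set, so every edge of this contour borders $K_p$. The contour is thus finite, say $\Gamma(D)$, and no part of it lies above the upper edge of $p$. Hence $p\in D$, and $K_p\subseteq D$ by (b).

(d) Each of the $d_2$ rows of $D$ contributes at least two horizontal pairs to $u(D)$. The top row contributes at least three pairs with the row above, and the bottom row three with the row below. Two consecutive rows, with nonempty sets $A,B\subseteq\mathbf Z$ of first coordinates, contribute $\sum_{k=-1}^1|A\triangle(B+k)|$. This is at least $4$, because the minima of $A$ and $B+k$ agree for at most one $k$, and likewise the maxima. So $u(D)\ge6d_2+2$. By symmetry $u(D)\ge6d_1+2$, and averaging gives the result. $\square$

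**Lemma 6** *Let $B$ be a rectangle with both sides at least $6$. Any image can be recoloured in $B$ so that every pixel of $B$ has a neighbour of the other colour in $B$, and so that for each colour the pixels of $\bar B$ with that colour form a connected set.*

*Proof:* Colour $B$ as a chessboard. Then flip the $2\times2$ block at each corner where necessary, so that the corner pixel of $B$ has the colour of the adjacent corner pixel of $\bar B$. The rest of $B$ is a cross covered by overlapping $2\times2$ chessboard blocks. This gives the first property, and shows that each colour is connected within the cross. In a corner block each colour is connected, and has a pixel adjacent to both colours in the cross.

Along a side of $B$ no three consecutive pixels have the same colour, and the two pixels at either end differ. So each pixel of $\bar B\setminus B$ other than the four corners is adjacent to both colours in $B$. The corners are adjacent to their own colour by construction. $\square$

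This recolouring is called *welding* $B$. For each colour, it replaces the components of that colour meeting $\bar B$ by a single component, which contains all their pixels outside $B$. The other components are unchanged.

To *join* two pixels $p=(p_1,p_2)$ and $q=(q_1,q_2)$, weld first the rectangle of pixels within distance $3$ of the segment from $p$ to $(q_1,p_2)$, and then the corresponding rectangle from $(q_1,p_2)$ to $q$. The second rectangle meets both components produced by the first weld. The description of the components just given therefore holds with $B$ replaced by the union $U$ of the two rectangles. The set $U$ depends only on $p$ and $q$, contains $p+R_1$ and $q+R_1$, and has at most $C(1+\|p-q\|)$ pixels.

## References

Aizenman, M. (1980), 'Translation invariance and instability of phase coexistence in the two dimensional Ising system', *Comm. Math. Phys.* **73**, 83–94.

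van den Berg, J. (1993), 'A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet', *Comm. Math. Phys.* **152**, 161–166.

Bricmont, J., Lebowitz, J. L. & Pfister, C.-E. (1979), 'On the equivalence of boundary conditions', *J. Stat. Phys.* **21**, 573–582.

Coquille, L., Duminil-Copin, H., Ioffe, D. & Velenik, Y. (2014), 'On the Gibbs states of the noncritical Potts model on $\mathbf Z^2$', *Probab. Theory Related Fields* **158**, 477–512.

Dobrushin, R. L. & Shlosman, S. B. (1985), 'The problem of translation invariance of Gibbs states at low temperatures', *Soviet Sci. Rev. C Math. Phys.* **5**, 53–195.

Duminil-Copin, H., Kozma, G. & Yadin, A. (2014), 'Supercritical self-avoiding walks are space-filling', *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 315–326.

Georgii, H.-O. (1988), *Gibbs measures and phase transitions*, Walter de Gruyter, Berlin.

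Higuchi, Y. (1981), On the absence of non-translation invariant Gibbs states for the two-dimensional Ising model, *in* 'Random Fields (Esztergom, 1979)', North-Holland, Amsterdam, pp. 517–534.

Klarner, D. A. & Rivest, R. L. (1973), 'A procedure for improving the upper bound for the number of $n$-ominoes', *Canad. J. Math.* **25**, 585–602.

Kuratowski, K. (1968), *Topology*, Vol. II, Academic Press, New York.

Møller, J. & Waagepetersen, R. (1998), 'Markov connected component fields', *Adv. Appl. Prob.* **30**, 1–35.

Peierls, R. E. (1936), 'On Ising's model of ferromagnetism', *Proc. Camb. Phil. Soc.* **32**, 477–481.

Taggi, L. (2018), 'Shifted critical threshold in the loop $O(n)$ model at arbitrarily small $n$', *Electron. Commun. Probab.* **23**. arXiv:1806.09360.

Waagepetersen, R. (n.d.), Phase transition and simulation for a penalized Ising model with applications in image analysis. Manuscript.
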